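# The Optimal Cost of Learning Shared Representations: The Non-Asymptotic Regime

Claude

*Autonomous unpublished manuscript*

***Abstract*— Devices in federated learning often hold too few samples to train their own models, and a common remedy is to share a feature representation. Tong, Xu, and Huang expressed the expected population risk (EPR) of this approach, for a large number $k$ of tasks, as a bias term, a variance term, and an instance-dependent remainder. We determine the order of the best remainder that can be guaranteed on all instances. We give a polynomial-time algorithm whose total EPR exceeds an oracle benchmark by at most $Cd|\mathcal X||\mathcal Y|/n$, for every $k$, every sample size $n\ge2$, and all feature dimensions $d\ge1$ at once. The benchmark is smaller than the earlier bias and variance terms combined, and $C$ is universal. The bound has no logarithmic factor and needs no eigengap, no exactly shared representation, and no lower bound on the data probabilities. We prove a matching lower bound for all algorithms when $k$ is large, and show that the remainder of the original algorithm can grow like $\sqrt k$. The upper bound extends to continuous data with square-integrable features.**

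## I. Introduction

When many devices solve related tasks on the same data domain, they can pool their samples to learn common features and fit only a small classifier locally [2]. The risk then has three sources. The common features may not suit every task, each classifier is fitted to few samples, and the features must be estimated. The first two costs are paid by every device. The third is shared, and its size decides how many devices are needed for collaboration to be useful.

Tong, Xu, and Huang [1] studied these costs for $k$ devices, each holding $n$ samples with data in $\mathcal X$ and labels in $\mathcal Y$. Their main theorem [1, Theorem 3.3] writes the total expected population risk (EPR) of empirical risk minimization with $d$ shared features as

$$R_{\mathtt{SR}}=\bar R_{\mathtt{SR}}+\frac{|\mathcal X||\mathcal Y|}{n}\cdot O(1),\qquad k\to\infty, \tag{1}$$

where $\bar R_{\mathtt{SR}}$ collects the first two costs. The proof uses the Davis–Kahan theorem, so the hidden constant depends on an eigengap of the instance. Formula (1) therefore does not say how large $k$ must be, or whether another algorithm can learn the features more cheaply.

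We answer both questions. The leading terms grow linearly in $k$, so even a factor $1.01$ on them would exceed the remainder we seek. Moreover, rare data symbols make the empirical matrices arbitrarily heavy-tailed. Our algorithm handles this by discarding feature directions in stages, and its analysis uses only second moments of the samples.

Our contributions are the following.

1) We prove an EPR bound for all $k\ge1$ and $n\ge2$, with smaller leading terms than (1) and with $O(1)$ replaced by $Cd$ for a universal $C$. The algorithm runs in polynomial time and does not need to know $d$.
2) We prove that no algorithm improves the order of this remainder for large $k$, and that no bounded remainder is possible when $n=1$. We also show that (1) fails without an eigengap.
3) We extend the upper bound to continuous data and to multi-task linear regression.

### A. Related Works

For shared linear representations, prediction bounds are given in [3], [4] and sharpened in [5], [6], where [5] also allows approximate sharing. These bounds hold up to constant or logarithmic factors on the whole risk, so they do not isolate the cost of the features when $k$ is large. Niu et al. [7] and Cai, Chakraborty, and Kpotufe [8] obtain sharp rates for recovering the shared subspace, in terms of the smallest nonzero eigenvalue of the task covariance. Approximate sharing, unknown rank, and non-Gaussian designs are listed as further directions in [8]. Our bound covers all three, for prediction risk rather than subspace error.

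The closest result in form is Matsuda's oracle inequality [10, Corollary 3.1] for the Efron–Morris estimator [9]. For a sufficiently tall matrix with $p$ columns in unit Gaussian noise, it bounds the excess risk over the best linear filter by $2p(p+1)$. We replace the order $p^2$ by $dp$ against filters of rank $d$, with a larger constant and without Gaussianity. Nuclear-norm oracle inequalities [11] have constant one on the approximation error but not on the variance. Optimal singular value shrinkage [12] is analyzed in a fixed-rank asymptotic model.

Several of our tools have earlier sources. Regret against an oracle is the standard criterion of compound decision theory [13]. Products of independent local averages appear in [14], [7]. Recursing on a leading spectral subspace is an idea of Lai, Rao, and Vempala [15] from robust mean estimation. Cross-fitting is developed in [16] and used for shrinkage in [17]. Lower bounds with random task classifiers appear in [7], [8].

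## II. Problem Formulation

### A. Notations

We use the model of [1]. The alphabets are finite until Section IV, and $p\triangleq|\mathcal X|-1\ge1$, $q\triangleq|\mathcal Y|-1\ge1$. Device $i$ holds $n$ i.i.d. samples $(x^{(i)}_l,y^{(i)}_l)$ from $P^{(i)}_{XY}$, independently of the other devices. All tasks have the same positive marginal $P_X$, which is known as in [1], and the uniform marginal $P_Y$. Let $\beta\le|\mathcal Y|$ be a known number such that

$$P^{(i)}_{XY}\le\beta P_XP_Y\quad\text{for all }i. \tag{2}$$

The choice $\beta=|\mathcal Y|$ is always valid, so (2) adds no assumption.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, and $\operatorname{sym}F\triangleq(F+F^{\mathrm T})/2$. The constants $C,c>0$ and those hidden in $\lesssim$ are universal.

Let $\phi:\mathcal X\to\mathbb R^p$ and $\psi:\mathcal Y\to\mathbb R^q$ list orthonormal bases of the zero-mean functions under $P_X$ and $P_Y$. Define

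$$Z_{il}\triangleq\psi(y^{(i)}_l)\,\phi(x^{(i)}_l)^{\mathrm T},\qquad Z_i\triangleq\frac1n\sum_{l=1}^nZ_{il},\qquad B_i\triangleq\mathbb EZ_{il}.$$

Then $P^{(i)}_{XY}=P_XP_Y(1+\psi^{\mathrm T}B_i\phi)$, and $B_i$ is the canonical dependence matrix (CDM) of [1] written in these bases. Since $\|\psi(y)\|^2=q$ for every $y$, and by (2),

$$\mathbb EZ_{il}^{\mathrm T}Z_{il}\preceq qI,\qquad \mathbb E\langle Z_{il},F\rangle^2\le\beta\|F\|^2\quad\text{for all }F. \tag{3}$$

The first relation is an equality in this model. The EPR of estimates $\hat B_1,\dots,\hat B_k$ is

$$R\triangleq\sum_{i=1}^k\mathbb E\|\hat B_i-B_i\|^2. \tag{4}$$

This is the risk of [1] for zero-mean features and classifiers. Projecting any other estimate onto this class can only reduce its risk.

A bar over a device-indexed quantity denotes its mean over devices. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $\frac1k\sum_iB_i^{\mathrm T}B_i$, and let $\mu_1\ge\dots\ge\mu_p$ be those of

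$$A\triangleq\frac1k\sum_{i=1}^k(B_i-\bar B)^{\mathrm T}(B_i-\bar B). \tag{5}$$

The singular values of $B_i$ are correlation coefficients, so $0\le\mu_j\le\lambda_j\le1$ and $\sum_j\lambda_j\le q$. The biases defined in [1] are $V_{\mathtt{GM}}=\sum_j\mu_j$ and $V_{\mathtt{SR}}=\sum_{j>d}\lambda_j$.

### B. Federated learning algorithms

Four algorithms are considered in [1]. Algorithm (i) uses each device's empirical CDM, and Algorithm (ii) uses their average. Algorithm (iii) projects each empirical CDM onto the $d$ leading right singular vectors of their vertical stack. The EPRs of these three are $R_{\mathtt{PM}}$, $R_{\mathtt{GM}}$, and $R_{\mathtt{SR}}$. Algorithm (iv) shrinks the classifiers of Algorithm (iii) toward their mean. We introduce a fifth.

**Recursive Screening Algorithm (Algorithm (v)):** For $n\ge2$, set

$$\rho\triangleq\frac{\beta p}{n},\qquad \nu\triangleq\frac{kq+\beta p}{n-1},\qquad T\triangleq\lfloor\log_{16}p\rfloor,\qquad N_0\triangleq2^{T+6}. \tag{6}$$

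*1) Gram estimates:* Take a set $\mathcal I$ of devices and two disjoint sets of $n'$ sample indices. Let $Z_i'$ and $Z_i''$ be the averages of $Z_{il}$ over the two index sets. With bars denoting means over $\mathcal I$, we estimate $kA$ by

$$\hat G\triangleq\frac{k}{|\mathcal I|}\operatorname{sym}\sum_{i\in\mathcal I}(Z_i'-\bar Z')^{\mathrm T}(Z_i''-\bar Z''). \tag{7}$$

*2) Learning a filter:* For symmetric matrices $G$ and $H$, let

$$\Gamma_G(H)\triangleq\operatorname{tr}[G(2H-H^2)]-\nu\|H\|^2. \tag{8}$$

Suppose that Gram estimates $\hat G_{t,j}$ are given for $0\le t\le T$ and $1\le j\le4$. For a subspace $\mathcal V\subseteq\mathbb R^p$ of dimension $r$, put $m=\lfloor r/96\rfloor$ and let $\hat G_j$ be the compression of $\hat G_{t,j}$ to $\mathcal V$. The procedure $\mathrm{Screen}(\mathcal V,t)$ returns an operator on $\mathcal V$, extended by zero outside $\mathcal V$. Ties are broken by a fixed rule.

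- **Fit.** Obtain $H_1$ by applying $s\mapsto s_+/(s_++\nu)$ to the eigenvalues of $\hat G_1$. If $m=0$, return $H_1$.
- **Reduce.** Let $Q_1$ be the identity on $\mathcal V$. For $j=2,3$, view $\hat G_j$ as a map from the range of $Q_{j-1}$ to $\mathcal V$. Subtract from $Q_{j-1}$ the projection onto the $3m$ leading right singular vectors of this map, and call the result $Q_j$.
- **Recurse.** Let $H_2=\mathrm{Screen}(\mathcal V',t+1)$, where $\mathcal V'$ is the range of $Q_1-Q_3$.
- **Select.** Return $H_1$ if $\Gamma_{\hat G_4}(H_1)\ge\Gamma_{\hat G_4}(H_2)+2^{-t}\rho r$. Otherwise return $H_2$.

The learned filter is $\frac{n}{n-1}\mathrm{Screen}(\mathbb R^p,0)$. Since $\dim\mathcal V'=6m\le r/16$, the recursion never goes beyond level $T$.

*3) Applying the filter:* There are three cases.

(a) If $n\ge N_0$, split the sample indices into three folds whose sizes $w_1n,w_2n,w_3n$ differ by at most one. Learn a filter $W_c$ from fold $c$. Each $\hat G_{t,j}$ uses all devices and two fresh index sets of size $\lfloor n/2^{t+6}\rfloor$, which takes at most $n/4$ indices per fold. With $Z_i^{(c)}$ the average over fold $c$, and fold indices read modulo 3, output

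$$\hat B_i=\bar Z+\sum_{c=1}^3w_c\,(Z_i^{(c)}-\bar Z^{(c)})\,W_{c+1}.$$

(b) If $n<N_0\le k$, permute the devices uniformly at random and split them into two halves whose sizes differ by at most one. Learn a filter from each half. Each $\hat G_{t,j}$ uses a fresh group of $\lfloor k/2^{t+6}\rfloor$ devices and $n'=\lfloor n/2\rfloor$. For $i$ in a half $\mathcal I$, output $\hat B_i=\bar Z_{\mathcal I}+(Z_i-\bar Z_{\mathcal I})W$, where $\bar Z_{\mathcal I}$ is the mean over $\mathcal I$ and $W$ is learned from the other half.

(c) If $n,k<N_0$, output $\hat B_i=\bar Z$.

We denote the EPR by $R_{\mathtt{RS}}$. Apart from averages and matrix products, the algorithm needs $O(T+1)$ spectral decompositions of order at most $p$. The shared features are the coordinates of $W\phi(x)$ for the learned filters $W$, whose ranks are determined by the data.

## III. EPR Analyses: The Discrete Case

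All proofs are given in the Appendix.

### A. Analyses for the Shared Representation Algorithm

In our notation, the leading terms of (1) are

$$\bar R_{\mathtt{SR}}=k\sum_{j>d}\lambda_j+\frac kn\sum_{j\le d}(|\mathcal Y|-\lambda_j). \tag{9}$$

For Algorithm (iii), the dependence on an eigengap cannot be removed.

*Proposition 3.1:* Fix $n\ge1$ and $1\le d<p$, and let $P^{(i)}_{XY}=P_XP_Y$ for all $i$. Then $\liminf_{k\to\infty}(R_{\mathtt{SR}}-\bar R_{\mathtt{SR}})/\sqrt k>0$.

### B. Recursive Screening Algorithm

We compete with a smaller quantity than (9). For $0\le d\le p$, define

$$R_d^\circ\triangleq k\sum_{j>d}\mu_j+k\sum_{j\le d}\frac{\mu_j(q-\mu_j)}{q+(n-1)\mu_j}. \tag{10}$$

To interpret it, let $W_d$ have the eigenvectors of $A$, with eigenvalues $n\mu_j/(q+(n-1)\mu_j)\in[0,1]$ for $j\le d$ and zero otherwise. An oracle that knows $A$ and $\bar B$ can output $\bar B+(Z_i-\bar B)W_d$, which uses the $d$ best features and shrinks each of them. Its EPR is $R_d^\circ-\frac kn\|\bar BW_d\|^2$. Thus $R_d^\circ$ is this oracle's guarantee in terms of $A$, and is its exact EPR when $\bar B=0$.

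*Theorem 3.2 (EPR of Recursive Screening Algorithm):* For all $k\ge1$, all $n\ge2$, all tasks satisfying (2), and every $0\le d\le p$,

$$R_{\mathtt{RS}}\le R_d^\circ+\mathrm{Rem}_d,\qquad \mathrm{Rem}_d\triangleq\frac{\big(C\beta(d+1)+2q\big)\,p}{n}. \tag{11}$$

In particular, with $\beta=|\mathcal Y|$, every instance of the model satisfies $R_{\mathtt{RS}}-R_d^\circ\lesssim d|\mathcal X||\mathcal Y|/n$ for all $d\ge1$.

Optimizing over $d$ gives the equivalent form

$$R_{\mathtt{RS}}\le kV_{\mathtt{GM}}-\sum_{j=1}^p\left(\frac{kn\mu_j^2}{q+(n-1)\mu_j}-\frac{C\beta p}{n}\right)_++\mathrm{Rem}_0.$$

Each feature brings its full oracle gain over the global model. It costs the whole network at most $C\beta p/n$, however many devices use it and however close its eigenvalue is to the others.

If all means over devices are replaced by zero in Algorithm (v), then (11) holds with $\lambda_j$ in place of $\mu_j$ in (10). That benchmark is exactly the smallest EPR of any rule $\hat B_i=Z_iW$ with a deterministic $W$ of rank at most $d$.

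### C. Lower bound for all algorithms

*Theorem 3.3 (Optimality of the Remainder):* Let $|\mathcal X|\ge6$, $2\le\beta\le|\mathcal Y|$, and $1\le d\le p$. There is a marginal $P_X$ such that, for every $n\ge2$,

$$\liminf_{k\to\infty}\ \inf_{\text{algorithms}}\ \sup_{\text{tasks satisfying (2)}}\big(R-R_d^\circ\big)\ \ge\ c\,\frac{\beta d|\mathcal X|}{n}. \tag{12}$$

This holds even if the algorithm knows $d$ and the supremum is restricted to $\operatorname{rank}A\le d$. For $n=1$, the minimax quantity in (12) grows at least linearly in $k$.

The two theorems match whenever $\beta d\ge|\mathcal Y|$. This includes the range $d\ge|\mathcal Y|$ assumed in [1], for every $\beta\ge2$. It also includes the unrestricted model $\beta=|\mathcal Y|$ for every $d\ge1$, where the optimal remainder is $\Theta(d|\mathcal X||\mathcal Y|/n)$.

### D. Comparisons between the EPRs

*Corollary 3.4:* For all $k\ge1$, $n\ge2$, and $1\le d\le p$,

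$$\begin{aligned}
R_{\mathtt{RS}}&\le R_{\mathtt{PM}}-\frac{kpq^2}{n(n+q)}+\mathrm{Rem}_p,\\
R_{\mathtt{RS}}&\le R_{\mathtt{GM}}+\mathrm{Rem}_0,\\
R_{\mathtt{RS}}&\le \bar R_{\mathtt{SR}}-\frac kn\left((d-q)_++\frac{dq^2}{n+q}\right)+\mathrm{Rem}_d.
\end{aligned}$$

One algorithm therefore serves all three sample size ranges of [1, Corollary 3.4], without knowing the transition points. For $d\ge|\mathcal Y|$, the saving in the last line is at least $k/n$. The saving obtained for Algorithm (iv) in [1, Theorem 3.7] has order $k/n^2$ and requires $\sqrt k>n\gg1$. Our savings in the leading terms come from centering and shrinkage, which are classical. The new point is that they can be learned at the optimal additive cost. Table I summarizes the results.

**TABLE I. Summary of the EPR results**

| Algorithm | Task number $k$ | Sample size $n$ | Instances | EPR |
|---|---|---|---|---|
| (iii), as in [1] | Large | Fixed | Eigengap needed | $\bar R_{\mathtt{SR}}+\frac{\lvert\mathcal X\rvert\lvert\mathcal Y\rvert}{n}O(1)$ |
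| (iii) | Large | Fixed | Worst case, $d<p$ | $\ge\bar R_{\mathtt{SR}}+\Omega(\sqrt k)$ |
| (v) | Any | $n\ge2$ | All | $\le R_d^\circ+Cd\lvert\mathcal X\rvert\lvert\mathcal Y\rvert/n$ |
| Any | Large | $n\ge2$ | Worst case | $\ge R_d^\circ+cd\lvert\mathcal X\rvert\lvert\mathcal Y\rvert/n$ |

## IV. EPR Analyses: The Continuous Case

Let $\mathcal X$ be any measurable space. Let $\phi$ list an orthonormal basis of a given $p$-dimensional space of zero-mean functions in $L^2(P_X)$. Feature extractors are linear maps of $\phi$, and the functions in $\phi$ may be unbounded. We do not treat the nonlinear parameterizations of [1, Section IV].

Put $r_i\triangleq\mathrm dP^{(i)}_{XY}/\mathrm d(P_XP_Y)-1$. With norms taken in $L^2(P_XP_Y)$, the EPR is $\sum_i\mathbb E\|r_i-\psi^{\mathrm T}\hat B_i\phi\|^2_{L^2}$. The approximation error of the feature space is $V_\phi\triangleq\frac1k\sum_i\|r_i-\psi^{\mathrm T}B_i\phi\|_{L^2}^2$.

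*Theorem 4.1:* For all $k\ge1$, $n\ge2$, and $0\le d\le p$, we have $R_{\mathtt{RS}}\le kV_\phi+R_d^\circ+\mathrm{Rem}_d$.

The same argument applies to regression, where $\theta_i$ below is the population least-squares coefficient if the covariates are isotropic.

*Corollary 4.2:* Suppose device $i$ observes $n\ge2$ i.i.d. pairs $(x,y)\in\mathbb R^p\times\mathbb R$ with $\mathbb E[yx]=\theta_i$ and $\mathbb E[y^2xx^{\mathrm T}]\preceq\sigma^2I$. Run Algorithm (v) with $Z=yx^{\mathrm T}$ and $q=\beta=\sigma^2$. Then, for every $d$ and every $d$-dimensional subspace $\mathcal U$,

$$\sum_{i=1}^k\mathbb E\|\hat\theta_i-\theta_i\|^2\le\sum_{i=1}^k\operatorname{dist}^2(\theta_i,\mathcal U)+\sigma^2\,\frac{kd+C(d+1)p}{n}.$$

Here $\sigma^2$ includes the signal as well as the noise, so this bound does not replace results for nearly noiseless regression.

## V. Conclusion

In the model of Tong, Xu, and Huang, the worst-case cost of learning $d$ shared features from many devices has order $d|\mathcal X||\mathcal Y|/n$ for the whole network. A polynomial-time algorithm stays within this cost for every number of devices, using as few as two samples from each. We have not optimized the constants, and the lower bound concerns large $k$. Unknown marginals and nonlinear feature extractors remain to be studied.

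## Appendix

### A. Proof of Proposition 3.1

Let $\Lambda_d$ denote the sum of the $d$ largest eigenvalues. The true CDMs vanish, so the loss of Algorithm (iii) is $\Lambda_d$ of the Gram matrix of the stacked empirical CDMs. Compressing this matrix to zero-mean features can only decrease $\Lambda_d$. With $e_y$ the standard basis of $\mathbb R^{\mathcal Y}$, the compression is $\sum_iY_i$, where

$$Y_i=C_i^{\mathrm T}C_i,\qquad C_i=\frac{\sqrt{|\mathcal Y|}}{n}\sum_le_{y^{(i)}_l}\phi(x^{(i)}_l)^{\mathrm T}.$$

The $Y_i$ are bounded and i.i.d. with mean $|\mathcal Y|I/n$. Since $\bar R_{\mathtt{SR}}=kd|\mathcal Y|/n$,

$$\frac{R_{\mathtt{SR}}-\bar R_{\mathtt{SR}}}{\sqrt k}\ge\mathbb E\Lambda_d\Big(k^{-1/2}\sum_i(Y_i-\mathbb EY_i)\Big)\longrightarrow\mathbb E\Lambda_d(Y_\infty).$$

Here $Y_\infty$ is centered Gaussian with the covariance of $Y_1$. The convergence follows from the central limit theorem and bounded second moments.

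We have $\Lambda_d(Y_\infty)\ge\frac dp\operatorname{tr}Y_\infty$, with equality only for multiples of $I$, and the right side has mean zero. When all $n$ samples coincide, $Y_1$ has rank one. Since $p\ge2$, the traceless part of $Y_1$ has nonzero variance, and so does that of $Y_\infty$. Hence the limit is positive. ∎

### B. Analysis of the screening recursion

Let $\gamma(s)\triangleq s^2/(s+\nu)$, which is convex and increasing for $s\ge0$. For $G\succeq0$ with eigenvalues $s_1\ge s_2\ge\cdots$, padded by zeros, put $\gamma_d(G)\triangleq\sum_{i\le d}\gamma(s_i)$.

*Lemma 5.1:* Let $G\succeq0$ and $\kappa\ge1$. Suppose the matrices $\hat G_{t,j}=G+\Delta_{t,j}+\Xi_{t,j}$ are independent, with all terms symmetric and $\Delta_{t,j}$ deterministic. Suppose that, for all symmetric $F$,

$$\|\Delta_{t,j}\|^2\le\kappa2^{-t}\rho\nu,\qquad \mathbb E\langle\Xi_{t,j},F\rangle^2\le\kappa4^t\frac{\rho}{p}\operatorname{tr}[F(G+\nu I)F]. \tag{13}$$

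Then $H=\mathrm{Screen}(\mathbb R^p,0)$ satisfies $\mathbb E\Gamma_G(H)\ge\gamma_d(G)-C_0\kappa^2(d+1)\rho$ for every $d\ge0$, where $C_0$ is universal.

*Proof:* We use backward induction on $t$. Fix a subspace $\mathcal V$ of dimension $1\le r\le16^{-t}p$, and put $\epsilon=2^{-t}\rho\le\nu$. From now on, $G$ denotes the compression to $\mathcal V$, with eigenpairs $(s_i,v_i)$. This does not change $\Gamma_G$ on operators supported on $\mathcal V$. We prove that $H=\mathrm{Screen}(\mathcal V,t)$ satisfies

$$\mathbb E\Gamma_G(H)\ge\gamma_d(G)-C_0\kappa^2(d+1)\epsilon. \tag{14}$$

*Step 1: Noise bounds.* Let $S=G+\nu I$ and $D_j=\hat G_j-G$. On symmetric matrices, define the Hilbert norm $\|F\|_S=\|S^{1/2}F\|\ge\sqrt\nu\|F\|$, and let $\|\cdot\|_{S^*}$ be its dual. Since $4^t\rho/p\le\epsilon/r$, condition (13) gives

$$\mathbb E\langle D_j,F\rangle^2\le4\kappa\epsilon\|F\|_S^2,\qquad \mathbb E\|D_j\|_{S^*}^2\le4\kappa\epsilon r. \tag{15}$$

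For the second bound, sum the estimate for $\Xi_{t,j}$ over an $S$-orthonormal basis, which has at most $r^2$ elements. The squared dual norm of the compressed $\Delta_{t,j}$ is at most $\kappa\epsilon$.

For unit vectors $u,v$, we have $\|\operatorname{sym}uv^{\mathrm T}\|_S^2\le(u^{\mathrm T}Su+v^{\mathrm T}Sv)/2$. Summing over orthonormal bases of the ranges of fixed orthogonal projections $\Pi$ and $Q$ gives

$$\mathbb E\|QD_j\Pi\|^2\le\frac{\kappa\epsilon}{r}\big[\operatorname{tr}(\Pi S)\operatorname{tr}Q+\operatorname{tr}(QS)\operatorname{tr}\Pi\big]+2\kappa\epsilon\nu. \tag{16}$$

*Step 2: The fit.* Put $H^*=S^{-1}G$ and $e(H)=\|H-H^*\|_S$. Completing the square gives

$$\Gamma_G(H)=\gamma_r(G)-e(H)^2. \tag{17}$$

With $F(H)=(I-H^*)^2-(I-H)^2$, it follows that

$$\Gamma_{\hat G_j}(H)-\Gamma_{\hat G_j}(H^*)=-e(H)^2+\langle D_j,F(H)\rangle. \tag{18}$$

We can write $F(H)=(H-H^*)(I-H)+(I-H^*)(H-H^*)$. Also, $S^{1/2}(I-H^*)=\nu S^{-1/2}$ has operator norm at most $\sqrt\nu$. Hence $\|F(H)\|_S\le2e(H)$ whenever $0\preceq H\preceq I$. Every output of Screen lies in this set.

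The matrix $H_1$ maximizes $\Gamma_{\hat G_1}$ on this set. Indeed, $2H-H^2\succeq0$ there, so replacing $\hat G_1$ by its positive part can only increase the objective. The increased objective is maximized at $H_1$, where the two objectives agree.

Write $e_j=e(H_j)$. By (18), $e_1\le2\|D_1\|_{S^*}$, so

$$\mathbb Ee_1^2\le16\kappa\epsilon r. \tag{19}$$

*Step 3: The selection.* Suppose $m\ge1$. Let $\zeta=\max_{j=1,2}|\langle D_4,F(H_j)\rangle|/e_j$, with $0/0=0$. Independence and (15) give $\mathbb E[\zeta^2\mid H_1,H_2]\le32\kappa\epsilon$.

If $H_2$ is returned, then (18) gives $e_2^2\le e_1^2+\zeta(e_1+e_2)+r\epsilon$. Thus $e_2^2\le3e_1^2+2\zeta^2+2r\epsilon$. Together with (19), this yields

$$\mathbb E\Gamma_G(H)\ge\gamma_r(G)-114\kappa\epsilon r. \tag{20}$$

By (19), this also holds when $m=0$.

If $H_1$ is returned and $e_1>e_2$, then $e_1^2-e_2^2\le2\zeta e_1-r\epsilon\le\zeta^2e_1^2/(r\epsilon)$. In every other case, $e(H)\le e_2$. Therefore

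$$\mathbb E\Gamma_G(H)\ge\mathbb E\Gamma_G(H_2)-512\kappa^2\epsilon. \tag{21}$$

*Step 4: Cases settled by the fit.* If $m\le2d$, then $r\le192(d+1)$, and (20) implies (14). This includes the base case $m=0$.

Suppose that $m>2d$, so $r\le192m$. Let $C_1=114\cdot384$. If $\gamma(s_m)\ge C_1\kappa\epsilon$, then

$$\gamma_r(G)-\gamma_d(G)\ge\frac m2\gamma(s_m)\ge114\kappa\epsilon r,$$

and (20) again implies (14).

*Step 5: The reduction.* It remains to treat $m>2d$ and $\gamma(s_m)<C_1\kappa\epsilon$. Since $\epsilon\le\nu$, the latter inequality gives $s_m\lesssim\kappa\sqrt{\epsilon\nu}$.

Let $\Pi$ project onto $v_{m+1},\dots,v_r$, so that $\operatorname{tr}(\Pi S)\lesssim\kappa r\nu$. For $j=2,3$, let $\tau_j$ be the $(3m+1)$th singular value of $\hat G_j$. The matrix $\hat G_j-\Pi\hat G_j\Pi$ has rank at most $2m$, so Weyl's inequalities give

$$\tau_j\le s_m+\|\Pi D_j\Pi\|/\sqrt m.$$

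By (16), $\mathbb E\tau_j^2\lesssim\kappa^2\epsilon\nu$. Restricting a map to a subspace cannot increase its singular values, so $\|\hat G_jQ_j\|_{\mathrm{op}}\le\tau_j$.

The first reduction controls the size of $S$ on the remaining directions. We have

$$\operatorname{tr}(Q_2S)=\operatorname{tr}(Q_2\hat G_2)+\nu\operatorname{tr}Q_2-\langle D_2,Q_2\rangle\le r(\tau_2+\nu)+\|D_2\|_{S^*}\sqrt{\operatorname{tr}(Q_2S)}.$$

Hence $\operatorname{tr}(Q_2S)\le2r(\tau_2+\nu)+\|D_2\|_{S^*}^2$, and $\mathbb E\operatorname{tr}(Q_2S)\lesssim\kappa r\nu$.

For the second reduction, $s_iQ_3v_i=Q_3\hat G_3v_i-Q_3D_3v_i$ and $Q_3\preceq Q_2$. Thus

$$s_i\|Q_3v_i\|\le\tau_3+\|Q_2D_3v_i\|.$$

The matrices $Q_2$ and $D_3$ are independent. Applying (16) to $Q_2$ and $v_iv_i^{\mathrm T}$ gives $\mathbb E\|Q_2D_3v_i\|^2\lesssim\kappa^2\epsilon(s_i+\nu)$. Consequently,

$$\gamma(s_i)\,\mathbb E\|Q_3v_i\|^2\lesssim\kappa^2\epsilon\quad\text{for every }i. \tag{22}$$

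Let $G'$ be the compression of $G$ to $\mathcal V'$. Its nonzero eigenvalues are those of $G^{1/2}(I-Q_3)G^{1/2}$, whose diagonal entries in the basis $(v_i)$ are $s_i(1-\|Q_3v_i\|^2)$. By Schur's theorem, any $d$ diagonal entries of a symmetric matrix are weakly majorized by its $d$ largest eigenvalues. The function $\gamma$ is convex and increasing, and $\gamma((1-x)s)\ge(1-2x)\gamma(s)$ for $x\in[0,1]$. Therefore

$$\gamma_d(G')\ge\gamma_d(G)-2\sum_{i\le d}\gamma(s_i)\|Q_3v_i\|^2.$$

The subspace $\mathcal V'$ is independent of the estimates at later levels, so the induction hypothesis applies conditionally on it. Combining that hypothesis with (21) and (22),

$$\mathbb E\Gamma_G(H)\ge\gamma_d(G)-(C_0/2+C_2)\kappa^2(d+1)\epsilon,$$

where $C_2$ is universal and does not depend on $C_0$. A sufficiently large $C_0$ proves (14) in all cases. ∎

### C. Proof of Theorem 3.2

We use only the independence structure of the samples and (3), where $q$ and $\beta$ may be any positive numbers. These conditions imply $\|B_i\|_{\mathrm{op}}^2\le q$ and $\|B_i\|^2\le\beta$.

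Let $M$ be the vertical stack of the matrices $M_i=B_i-\bar B$, and let $G=M^{\mathrm T}M=kA$. For symmetric $G'$ and $W$, define

$$L_{G'}(W)\triangleq\operatorname{tr}[G'(I-W)^2]+\frac1n\operatorname{tr}[(kqI-G')W^2].$$

Substitution gives $L_G(W_d)=R_d^\circ$. With $a=1-1/n\ge1/2$,

$$L_{G'}(W)+\rho\|W\|^2=\operatorname{tr}G'-\Gamma_{G'}(aW)/a.$$

For $G'\succeq0$, identity (17) and the Eckart–Young theorem give $\Gamma_{G'}(aW_d)\le\gamma_d(G')$. Also $\|W_d\|^2\le d$. Hence, whenever (13) holds with target $G'$, Lemma 5.1 shows that the learned filter $W$ satisfies

$$\mathbb E\big[L_{G'}(W)+\rho\|W\|^2\big]\le L_{G'}(W_d)+C\kappa^2(d+1)\rho. \tag{23}$$

*Gram estimates.* Let $J_{\mathcal I}$ be the orthogonal projection that centers the blocks in $\mathcal I$ and sets the other blocks to zero. The estimate (7) has mean

$$G_{\mathcal I}\triangleq\frac{k}{|\mathcal I|}M^{\mathrm T}J_{\mathcal I}M\succeq0.$$

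Let $E'$ and $E''$ stack the errors $Z_i'-B_i$ and $Z_i''-B_i$. For symmetric $F$,

$$\langle\hat G-G_{\mathcal I},F\rangle=\frac{k}{|\mathcal I|}\big(\langle E'+E'',J_{\mathcal I}MF\rangle+\langle E'',J_{\mathcal I}E'F\rangle\big).$$

The two inner products are uncorrelated. By (3), their second moments are at most $2\beta\|MF\|^2/n'$ and $\beta|\mathcal I|q\|F\|^2/n'^2$. Thus

$$\mathbb E\langle\hat G-G_{\mathcal I},F\rangle^2\le2\Big(\frac{kn}{|\mathcal I|n'}\Big)^2\frac{\rho}{p}\operatorname{tr}[F(G+\nu I)F]. \tag{24}$$

In cases (a) and (b), the estimates at level $t$ have $kn/(|\mathcal I|n')\lesssim2^t$.

*Case (a).* Here $G_{\mathcal I}=G$, so (13) holds with $\Delta_{t,j}=0$ and a universal $\kappa$. The three filters are i.i.d. Write $W_c=W_0+U_c$, where $W_0=\mathbb EW_1$.

Write the stack of the matrices $Z_i^{(c)}-\bar Z^{(c)}$ as $M+E_c$. Then $\mathbb EE_c^{\mathrm T}E_c=\Sigma/(w_cn)$, where

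$$\Sigma=\Big(1-\frac1k\Big)\sum_i\big(\mathbb EZ_{i1}^{\mathrm T}Z_{i1}-B_i^{\mathrm T}B_i\big)\preceq kqI-G.$$

The error $\bar Z-\bar B$ common to all devices contributes at most $pq/n$ to the EPR. It is orthogonal to the remaining error, which equals

$$M(W_0-I)+\sum_{c=1}^3\big(w_{c-1}MU_c+w_cE_cW_0\big)+\sum_{c=1}^3w_cE_cU_{c+1}. \tag{25}$$

These seven terms are orthogonal in $L^2$. The first is constant, and each of the next three is a centered function of one fold. The last three depend on distinct pairs of folds, and each integrates to zero over either fold of its pair.

Let $\Pi_M$ project onto the column space of $M$, which has dimension at most $p$. By (3), $\mathbb E\|\Pi_ME_cW_0\|^2\le\rho\|W_0\|^2/w_c$. Moreover,

$$2w_{c-1}w_c\langle MU_c,E_cW_0\rangle\le w_{c-1}^2\|MU_c\|^2+w_c^2\|\Pi_ME_cW_0\|^2.$$

Since $2\sum_cw_c^2\le1$, the expected squared norm of (25) is at most

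$$\|M(W_0-I)\|^2+\mathbb E\|MU_1\|^2+\frac1n\operatorname{tr}\big[\Sigma(W_0^2+\mathbb EU_1^2)\big]+\rho\|W_0\|^2.$$

This is at most $\mathbb E[L_G(W_1)+\rho\|W_1\|^2]$. Now (23) gives (11).

*Case (b).* We first record a sampling bound. If vectors $Y_1,\dots,Y_k$ sum to zero and $\mathcal I$ is a uniform subset of size $u$, then

$$\mathbb E\Big\|\sum_{i\in\mathcal I}Y_i\Big\|^4\le3u^2\max_i\|Y_i\|^4. \tag{26}$$

For sampling with replacement, this follows by expanding the fourth power. Hoeffding [18, Theorem 4] showed that a continuous convex function of a real sample sum has no larger expectation without replacement than with it. Apply this to the scalars $\langle z,Y_i\rangle$. Then average over a standard Gaussian $z$, using $\mathbb E\langle z,v\rangle^4=3\|v\|^4$, to obtain (26).

With $\bar M_{\mathcal I}$ the mean over $\mathcal I$,

$$G_{\mathcal I}-G=\frac ku\sum_{i\in\mathcal I}\Big(M_i^{\mathrm T}M_i-\frac Gk\Big)-k\bar M_{\mathcal I}^{\mathrm T}\bar M_{\mathcal I}.$$

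We have $\|M_i\|\le2\sqrt\beta$, $\|M_i^{\mathrm T}M_i\|\le4\sqrt{q\beta}$, and $\|\bar M_{\mathcal I}^{\mathrm T}\bar M_{\mathcal I}\|\le2\sqrt q\|\bar M_{\mathcal I}\|$. Hence (26) gives

$$\big(\mathbb E\|G_{\mathcal I}-G\|^4\big)^{1/2}\lesssim k^2q\beta/u. \tag{27}$$

Now condition on the permutation. Let $\mathcal I$ be one half, and let $\mathcal I_{t,j}$ be the groups in the other half. Their Gram estimates are conditionally independent. We take $G_{\mathcal I}$ as the target, so $\Delta_{t,j}=G_{\mathcal I_{t,j}}-G_{\mathcal I}$.

Since $G+\nu I\preceq(1+\|G_{\mathcal I}-G\|/\nu)(G_{\mathcal I}+\nu I)$ and $\rho\le\nu$, bound (24) shows that (13) holds with

$$\kappa=C\Big(1+\frac{\|G_{\mathcal I}-G\|^2}{\rho\nu}+\sum_{t,j}\frac{2^t\|\Delta_{t,j}\|^2}{\rho\nu}\Big).$$

Use (27), together with $\rho\nu\ge kq\beta p/n^2$ and $n<2^{T+6}$. Over the random permutation,

$$(\mathbb E\kappa^2)^{1/2}\lesssim1+4^Tn^2/p\lesssim1+16^T/p\le2.$$

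Given the permutation, the filter $W$ is independent of the samples in $\mathcal I$. Split the error on $\mathcal I$ into its mean and its centered part. By (3) and $\sum_{i\in\mathcal I}B_i^{\mathrm T}B_i\succeq\frac{|\mathcal I|}{k}G_{\mathcal I}$, the risk on $\mathcal I$, given $W$, is at most

$$\frac{pq}{n}+\frac{|\mathcal I|}{k}L_{G_{\mathcal I}}(W).$$

Over the two halves, $\sum_{\mathcal I}\frac{|\mathcal I|}{k}G_{\mathcal I}=G-G_0$, where $G_0=\sum_{\mathcal I}|\mathcal I|\bar M_{\mathcal I}^{\mathrm T}\bar M_{\mathcal I}\succeq0$. By (26), $\mathbb E\operatorname{tr}G_0\lesssim\beta$. Since $L_{G'}$ is affine in $G'$ and $0\preceq W_d\preceq I$,

$$\sum_{\mathcal I}\frac{|\mathcal I|}{k}L_{G_{\mathcal I}}(W_d)=L_{G-G_0}(W_d)\le R_d^\circ+\frac{\operatorname{tr}G_0}{n}.$$

Apply (23) to each half and average over the permutation to obtain (11).

*Case (c).* The EPR is at most $\operatorname{tr}G+pq/n$. Here $\operatorname{tr}G\le k\beta\le N_0^2\beta/n\lesssim\rho$, and $R_d^\circ\ge0$. This proves (11).

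*The uncentered variant.* Take $M_i=B_i$, and let $J_{\mathcal I}$ only restrict to $\mathcal I$. The terms involving means over devices disappear, as does the factor $1-1/k$ in $\Sigma$. All the bounds above remain valid. The EPR of the rule $\hat B_i=Z_iW$ is then

$$\operatorname{tr}G-2\operatorname{tr}(GW)+\operatorname{tr}\big[W^{\mathrm T}(aG+kqI/n)W\big].$$

Completing the square and applying the Eckart–Young theorem shows that its minimum over rank at most $d$ is (10) with $\lambda_j$ in place of $\mu_j$. ∎

### D. Proof of Theorem 3.3

*Step 1: A base distribution.* If $\beta<4$, put $h=q$. Otherwise put $h+1=\lceil2|\mathcal Y|/\beta\rceil$, so that $2\le h+1\le3|\mathcal Y|/4$. In both cases, $b\triangleq|\mathcal Y|/(h+1)$ lies in $[\beta/4,\beta/2]$, and $bh/q\ge1/2$.

Choose a set $\mathcal Y_0$ of $h+1$ labels. Let $\mathcal X_0=\mathcal X$ if $\beta<4$, and $\mathcal X_0=\mathcal X\setminus\{x_*\}$ for a fixed symbol $x_*$ otherwise. Under $P_0$, the label is uniform, the data point is uniform on $\mathcal X_0$ when $Y\in\mathcal Y_0$, and $X=x_*$ otherwise. This defines $P_X$. The ratio $P_0/(P_XP_Y)$ equals $b$ on $\mathcal X_0\times\mathcal Y_0$. It can be nonzero elsewhere only when $\beta\ge4$, and is then at most 4.

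Let $N=|\mathcal X_0|-1\ge\max(4,p-1)$. The benchmark $R_d^\circ$ is nonincreasing in $d$, and $\min(d,\lfloor N/4\rfloor)\ge d/10$. We may therefore assume that $d\le N/4$.

Let $\phi_0\in\mathbb R^N$ and $\psi_0\in\mathbb R^h$ list orthonormal bases of the zero-mean functions under the uniform laws on $\mathcal X_0$ and $\mathcal Y_0$, extended by zero. The entries of $\chi=\sqrt b\,\psi_0\phi_0^{\mathrm T}$ are centered and orthonormal under $P_0$.

*Step 2: A prior.* Draw $\Phi\in\{\pm N^{-1/2}\}^{N\times d}$ and $\xi_i\in\{\pm1\}^{h\times d}$ with independent uniform signs. Put $\Theta_i=\xi_i\Phi^{\mathrm T}$ and $K=\Phi\Phi^{\mathrm T}$. Define

$$P^{(i)}_{XY}=P_0\big(1+\delta\langle\Theta_i,\chi\rangle\big),\qquad k\delta^4n^2h=\eta N,$$

where $\eta>0$ is a universal constant chosen below. As $k\to\infty$, we have $\delta\to0$. In this proof, $O(\cdot)$ terms may depend on $n$ and the alphabets, but are uniform in $k$, the signs, and the data.

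For large $k$, these are distributions with the required marginals, and they satisfy (2). Choose $\sqrt b\,\phi_0$ and $\sqrt b\,\psi_0$ as the first coordinates of $\phi$ and $\psi$. Then $B_i=B_0+\sqrt b\,\delta\Theta_i$, where $B_0$ is deterministic and $\Theta_i$ is padded by zeros. In particular, $\operatorname{rank}A\le d$.

*Step 3: The benchmark.* Let $V=b\delta^2\sum_i\mathbb E\|\Theta_i\|^2$, so that $\mathbb E[k\operatorname{tr}A]\le V$. By (10),

$$R_d^\circ=k\operatorname{tr}A-k\sum_{j\le d}\frac{n\mu_j^2}{q+(n-1)\mu_j}.$$

Given $\Phi$, the bounded matrices $A/(b\delta^2)$ converge to $hK$, padded by zeros, by the law of large numbers. Also $\|K\|^2\ge(\operatorname{tr}K)^2/d=d$. Using $bh/q\ge1/2$, we obtain

$$\mathbb ER_d^\circ\le V-\frac{\eta bN}{n}\cdot\frac d2+o(1). \tag{28}$$

*Step 4: The Bayes risk.* Let $\hat K$ be the posterior mean of $K$ given all the data, and let $\hat K_i$ be its posterior mean without device $i$. Given the other devices, $\Theta_i$ has mean zero, and the mean of $\Theta_i\langle\Theta_i,F\rangle$ is $F\hat K_i$ for any fixed $F$.

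Write $\chi_1,\dots,\chi_n$ for the values of $\chi$ at the samples of device $i$. Expanding the likelihood $\prod_l(1+\delta\langle\Theta_i,\chi_l\rangle)$ in Bayes' formula gives

$$\mathbb E[\Theta_i\mid\text{data}]=\delta\sum_l\chi_l\hat K_i+O(\delta^2).$$

Given the other devices, these samples have density $1+O(\delta)$ with respect to $P_0^n$. The expected squared norm of the posterior mean is therefore $\delta^2nh\,\mathbb E\|\hat K_i\|^2+O(\delta^3)$.

Jensen's inequality gives $\mathbb E\|\hat K_i\|^2\le\mathbb E\|\hat K\|^2$. Posterior means minimize the Bayes risk, and $k\delta^5\to0$. Hence every algorithm satisfies

$$\mathbb ER\ge V-\frac{\eta bN}{n}\,\mathbb E\|\hat K\|^2-o(1). \tag{29}$$

*Step 5: The data reveal little about $K$.* Given $\Phi$, the devices are independent, and the samples of each have density

$$1+\delta^2\sum_{l<l'}\operatorname{tr}(\chi_lK\chi_{l'}^{\mathrm T})+O(\delta^3)$$

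with respect to $P_0^n$. Fix all entries of $\Phi$ except one. Let $K_\pm$ be the two possible values of $K$, and let $P_\pm$ be the corresponding laws of all the data. Then $\|K_+-K_-\|^2\le8/N$. The squared Hellinger distance is subadditive over products, so

$$\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le k\Big[\frac{\delta^4}{4}\binom n2h\|K_+-K_-\|^2+O(\delta^5)\Big]\le\eta+o(1).$$

The posterior mean of the remaining sign has second moment $\frac12\sum(P_+-P_-)^2/(P_++P_-)$. This is at most the left side of the last display.

Let $\hat\Phi_x$ be the posterior mean of row $x$ of $\Phi$, given the data and the other rows. The preceding bound and Jensen's inequality give $\mathbb E\|\hat\Phi_x\|^2\le(\eta+o(1))d/N$. We also always have $\|\hat\Phi_x\|^2\le d/N$.

An $N\times d$ matrix of independent uniform signs has operator norm at most $C(\sqrt N+\sqrt d+s)$ with probability at least $1-2e^{-s^2}$ [19, Theorem 4.4.5]. Thus $\mathbb E\|\Phi\|_{\mathrm{op}}^4\le C_3$ for a universal $C_3$. By the Jensen and Cauchy–Schwarz inequalities,

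$$\sum_{x'\ne x}\mathbb E\hat K_{xx'}^2\le\mathbb E\big[\|\Phi\|_{\mathrm{op}}^2\|\hat\Phi_x\|^2\big]\le\frac dN\sqrt{C_3\eta}+o(1).$$

The diagonal entries of $K$ equal $d/N$, and contribute $d^2/N\le d/4$ to $\|\hat K\|^2$. Taking $\eta=1/(64C_3)$ gives $\mathbb E\|\hat K\|^2\le3d/8+o(1)$. By (28) and (29),

$$\mathbb E[R-R_d^\circ]\ge\frac{\eta bNd}{8n}-o(1)$$

uniformly over algorithms. Since $b\ge\beta/4$ and $N\ge2|\mathcal X|/3$, this proves (12).

*Step 6: One sample per device.* If $n=1$, the law of the data does not depend on $\Phi$, so $\hat K=(d/N)I$ for every admissible $\delta$. Keep $\delta$ fixed as $k\to\infty$. The expansions in Steps 3 and 4 then give

$$\liminf_{k\to\infty}\frac{\mathbb E[R-R_d^\circ]}{k}\ge\frac{bhd\,\delta^4}{4}-O(\delta^5),$$

which is positive for small $\delta$. ∎

### E. Proofs of Corollary 3.4, Theorem 4.1, and Corollary 4.2

For $0<\mu<q$,

$$\frac{\mu(q-\mu)}{q+(n-1)\mu}=\Big(\frac1\mu+\frac{n}{q-\mu}\Big)^{-1},$$

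and the left side vanishes at $\mu=0$ and $\mu=q$. It is therefore at most $q/n$, and at most $q/(n+q)$ when $\mu\le1$.

In the discrete model, this gives $R_d^\circ\le kV_{\mathtt{SR}}+kdq/(n+q)$. On the other hand, (9) and $\sum_{j\le d}\lambda_j\le\min(d,q)$ give

$$\bar R_{\mathtt{SR}}\ge kV_{\mathtt{SR}}+\frac kn\big(dq+(d-q)_+\big).$$

Any single model has total loss at least $kV_{\mathtt{GM}}=R_0^\circ$, so $R_{\mathtt{GM}}\ge R_0^\circ$. Summing the multinomial variances gives

$$R_{\mathtt{PM}}=\frac1n\sum_i\big(|\mathcal X||\mathcal Y|-1-\|B_i\|^2\big)\ge\frac{kpq}{n}.$$

Corollary 3.4 follows from (11) at dimensions $p$, $0$, and $d$.

In the continuous model, (3) still holds. The function $\psi^{\mathrm T}B_i\phi$ is the orthogonal projection of $r_i$ onto the span of the products of coordinates of $\psi$ and $\phi$. Hence the EPR is $kV_\phi$ plus (4), and Appendix C proves Theorem 4.1.

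In the regression model, (3) holds with $q=\beta=\sigma^2$, so Appendix C applies again. By the Eckart–Young theorem, $k\sum_{j>d}\mu_j\le k\sum_{j>d}\lambda_j\le\sum_i\operatorname{dist}^2(\theta_i,\mathcal U)$. The second term of (10) is at most $kd\sigma^2/n$. This proves Corollary 4.2. ∎
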